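\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Span}{\mathit{span}}
\newcommand{\Top}{\mathit{top}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Own}{\mathit{Own}}
\newcommand{\clr}{\mathit{clear}}
\newcommand{\down}{\mathit{down}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Streett Complementation without Union-Closure}
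\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complementing a Streett automaton with $n$ states and $k$ pairs is known to cost $2^{\Theta(n\lg n+n\mu\lg\mu)}$ states, where $\mu=\min(n,k)$. The lower bound, due to Cai and Zhang, assumes that the complement is union-closed, as B\"uchi and Streett automata are. We ask whether this assumption is needed, and show that it is. Every such automaton has a complement with at most $2(12n\mu)^n=2^{O(n\lg n)}$ states and a generalized Streett condition with only $O(n\mu k)$ atoms. The same condition can be written as a Rabin condition with $k^{n\mu}$ pairs. For $k\ge2$ we prove a lower bound against all Muller conditions, which fixes the worst case at $(n\mu)^{(1+o(1))n}$ states. With $2^{O(n\lg n)}$ states, the generalized Streett complement can even be made history-deterministic. In contrast, we prove that for $k\ge2$ determinization requires $2^{\Omega(n\lg n+n\mu\lg\mu)}$ states, whatever Muller condition the output uses. Input automata have state-based acceptance, and the lower bounds use alphabets of size $O(n^2)$.
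\end{abstract}

\section{Introduction}
\label{sec:introduction}

To complement an automaton is to build another one that accepts precisely the words it rejects. For automata on infinite words, this operation implements negation in decision procedures and underlies language containment in verification. Its cost depends strongly on the acceptance condition of the input. An $n$-state B\"uchi automaton needs $2^{\Theta(n\lg n)}$ states in the worst case. For Streett automata, which express strong fairness directly, Cai and Zhang~\cite{CZ11a,CZ11b} obtained the bound
\begin{equation}
\label{eq:old}
2^{\Theta(n\lg n+n\mu\lg\mu)},\qquad \mu=\min(n,k),
\end{equation}
where $k$ is the number of pairs. For $k\ge n$ this is $2^{\Theta(n^2\lg n)}$.

The lower bound in~\eqref{eq:old} makes an assumption about the \emph{output}. The complement must be \emph{union-closed}: the union of two accepting sets of recurring states must again be accepting. For B\"uchi inputs this assumption is harmless, since Yan's lower bound holds even for Muller outputs~\cite{Yan08}. One might expect the same for Streett inputs. Is~\eqref{eq:old} the cost of complementing a Streett automaton, or only the cost of doing so with a union-closed condition? We show that it is the latter, and that for determinization the cost remains under every Muller condition.

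\paragraph{Related Work.}
In~\cite{CZ11a} the lower bound is extended to deterministic Rabin outputs. It is also extended to Rabin complements and to deterministic Streett outputs, provided that their index size is linear in their state size. A determinization matching~\eqref{eq:old} appears in~\cite{CZ12}, which concludes that, for all common types of input, complementation and determinization cost the same up to a constant factor in the exponent. Tian, Wang and Duan~\cite{TWD20} give further bounds for determinization into Rabin and parity automata. Recent work treats Emerson--Lei conditions, which are Boolean formulas about recurrence~\cite{EL87,HLS24,AHLLM26}, and it still lists the bound of Cai and Zhang for unrestricted Streett inputs~\cite[Table~1]{AHLLM26}. For Muller outputs, deterministic or not, the best bounds we know of are $2^{\Omega(n\lg n)}$ from below~\cite{Yan08} and~\eqref{eq:old} from above.

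Boker~\cite{Bok17} showed that states can be traded for Rabin pairs when a Streett automaton is translated into an equivalent Rabin automaton, and argued that the size of the acceptance condition should therefore be counted too. Our saving survives this accounting, because our acceptance formula has polynomially many atoms.

\paragraph{Rankings without Indices.}
Ranking-based complementation~\cite{Kla91,KV05,CZ11b} divides the run graph of a rejected word into nested regions. Each region carries the index of a pair that runs in that region may violate. The regions form a tree with at most $n$ leaves and depth at most $\mu$. The analysis in~\cite{CZ11b} shows that the indices are the expensive part of this structure. We leave them out of the states altogether. The acceptance condition asks, separately for each region, that \emph{some} index be consistent with almost all states visited. The choices for different regions need no coordination, so the formula is small. We also use the breakpoint construction of~\cite{MH84} and the idea of tight rankings from~\cite{FKV06}.

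\paragraph{Fooling without Union-Closure.}
The proof in~\cite{CZ11a} joins two accepting runs that share a state. A Muller condition can reject the joined run, so we must change the word without changing the set of recurring transitions. For nondeterministic outputs we do so by repeating loops of one run, following Yan~\cite{Yan08}. For deterministic outputs we allow many index rankings to share a state, and show that sharing has a price. From the shared state, the automaton must be able to remember an arbitrary subfamily of the prefix sets of these rankings. This limits how many rankings one state can serve.

\paragraph{Our Results.}
The table gives the worst-case number of states of a complement, for $k\ge2$ and $n\to\infty$. The alphabet may grow with $n$, and the number of Rabin pairs is unrestricted.
\begin{center}
\small
\begin{tabular}{lll}
\hline
Type of complement & States & Source\\
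\hline
B\"uchi, Streett & $2^{\Theta(n\lg n+n\mu\lg\mu)}$ & \cite{CZ11a,CZ11b}\\
generalized Streett, Rabin, Muller & $(n\mu)^{(1+o(1))n}$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
history-deterministic generalized Streett & $2^{\Theta(n\lg n)}$ & Theorems~\ref{thm:hd}, \ref{thm:lower}\\
deterministic Muller & $2^{\Theta(n\lg n+n\mu\lg\mu)}$ & Theorem~\ref{thm:det}, \cite{CZ12}\\
\hline
\end{tabular}
\end{center}
Both generalized Streett constructions use $O(n\mu k)$ atoms. For $k\ge n$, the cost of complementation drops from $2^{\Theta(n^2\lg n)}$ to $n^{(2+o(1))n}$, while that of determinization stays at $2^{\Theta(n^2\lg n)}$. Thus, once the output condition may be chosen freely, the two operations no longer have the same cost for Streett automata.

\paragraph{Paper Organization.}
Section~\ref{sec:preliminaries} fixes terminology. Section~\ref{sec:upper} constructs the small complement, and Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:conclusion} discusses consequences and remaining gaps. The history-deterministic construction is given in the appendix.

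\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Basic Notations.}
The set of integers from $i$ to $j$ is $[i..j]$, and $\lg$ is the binary logarithm. A product of words denotes their concatenation in some fixed order. The root of a tree has depth $0$, and a \emph{leaf} is a childless node other than the root.

\paragraph{Automata and Runs.}
An automaton $\calA=\langle\Sigma,S,S_0,\Delta,\calF\rangle$ has a finite alphabet $\Sigma$, a finite state set $S$, initial states $S_0\subseteq S$, transitions $\Delta\subseteq S\times\Sigma\times S$ and an acceptance condition $\calF$. The set of $\sigma$-successors of $R\subseteq S$ is $\Delta(R,\sigma)$. A \emph{run} on $w\in\Sigma^\omega$ is a sequence $\varrho$ with $\varrho(0)\in S_0$ and $\langle\varrho(l),w(l),\varrho(l+1)\rangle\in\Delta$ for all $l$. A state or transition \emph{recurs} if the run uses it infinitely often. The language $\scrL(\calA)$ consists of the words that have a run satisfying $\calF$.

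An automaton is \emph{deterministic} if it has one initial state and exactly one successor for each state and letter. It is \emph{history-deterministic}~\cite{HP06} if there is a strategy that builds a run letter by letter, knowing only the letters read so far, and whose run is accepting on every word of the language.

\paragraph{Acceptance Conditions and Automata Types.}
For a set $X$ of states, the \emph{atom} $\Inf(X)$ says that some state of $X$ recurs, and the atom $\Fin(X)$ is its negation. Let $I=[1..k]$ with $k\ge1$.
\begin{itemize}
\item \emph{Streett}, with pairs $\langle G(j),B(j)\rangle$: $\bigwedge_{j\in I}\bigl(\Fin(G(j))\vee\Inf(B(j))\bigr)$.
\item \emph{Rabin}, with pairs $[G(j),B(j)]$: $\bigvee_{j\in I}\bigl(\Inf(G(j))\wedge\Fin(B(j))\bigr)$.
\item \emph{Generalized Streett}: a conjunction of \emph{clauses} $\Inf(F)\vee\Fin(C_1)\vee\dots\vee\Fin(C_r)$. We call $r\ge0$ the \emph{width} of the clause, and omit $\Inf(F)$ when $F=\emptyset$.
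\item \emph{Muller}: an arbitrary predicate on the set of recurring \emph{transitions}.
\end{itemize}
Muller conditions in this sense include all the others, as well as state-based Muller and Emerson--Lei conditions. Our lower bounds hold against this largest class, while our constructions use state-based acceptance.

\paragraph{$\Delta$-Graphs.}
The $\Delta$-graph $\scrG_w$ has a vertex $\langle s,l\rangle$ on \emph{level} $l$ whenever $s$ can be reached from $S_0$ by the first $l$ letters of $w$. There is an edge from $\langle s,l\rangle$ to $\langle s',l+1\rangle$ if $\langle s,w(l),s'\rangle\in\Delta$. We call $\langle s,l\rangle$ an $X$-vertex if $s\in X$. Every infinite path of $\scrG_w$ is a suffix of a run, and at most $|S|$ infinite paths can be pairwise disjoint.

\section{Upper Bound}
\label{sec:upper}

Fix a Streett automaton $\calA=\langle\Sigma,S,S_0,\Delta,\calF\rangle$ with $n$ states and pairs $\langle G(j),B(j)\rangle$, $j\in I$. We first define rankings that mention no index, and an automaton $\calC$ that guesses them. We then prove the two language inclusions and count the states.

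\begin{definition}[Frame]
Let $T$ be a finite ordered tree. A node $v$ with children $v_1,\dots,v_c$ \emph{owns} $c+1$ \emph{ranks} $v^0,\dots,v^c$. We put $\Top(v)=v^c$ and define the list
\[
\Span(v)=v^0\ \Span(v_1)\ v^1\ \cdots\ \Span(v_c)\ v^c .
\]
The span of the root lists all ranks of $T$ in increasing order. The tree $T$ is a \emph{frame} if it has at most $n$ leaves and all of them have depth $\mu$.
\end{definition}

Spans are intervals, and two nodes of which neither is an ancestor of the other have disjoint spans. A proper ancestor of $v$ has a strictly larger top than $v$. A leaf owns one rank. A frame with $m$ leaves has at most $m\mu$ non-root nodes and at most $2m\mu+1$ ranks.

\begin{definition}[Level Ranking]
A \emph{level ranking} is a triple $\langle T,f,M\rangle$. Here $T$ is a frame, $f$ is a partial function from $S$ to the ranks of $T$ whose image contains the rank of every leaf, and $M\subseteq\dom f$ is a set of \emph{marked} states, none of which has a rank owned by the root.

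For unmarked $s\in\dom f$ let $\hat f(s)=f(s)$. For marked $s$ let $\hat f(s)=\Top(v)$, where $v$ owns $f(s)$.

An index $j\in I$ \emph{fits} a non-root node $v$ if no state with rank in $\Span(v)$ belongs to $B(j)$, and every marked state with a rank owned by $v$ belongs to $G(j)$.
\end{definition}

The value $\hat f(s)$ bounds the ranks of the successors of $s$. So the rank of a run can increase only after a mark, and only within the span of the node that owns the marked rank.

\begin{definition}[Complement Automaton]
\label{def:C}
The states of $\calC$ are the subsets of $S$ and the tuples $\langle T,f,M,O\rangle$, where $\langle T,f,M\rangle$ is a level ranking and $O\subseteq\dom f\setminus M$. The initial state is $S_0$. On a letter $\sigma$ there are the following transitions.
\begin{enumerate}[label=\ref{def:C}.\arabic*]
\item A subset $R$ goes to $\Delta(R,\sigma)$, and to every $\langle T,f,M,\emptyset\rangle$ with $\dom f=\Delta(R,\sigma)$.
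\item A tuple $\langle T,f,M,O\rangle$ goes to $\langle T,f',M',O'\rangle$ if
\begin{itemize}
\item $\dom f'=\Delta(\dom f,\sigma)$,
\item $f'(s')\le\hat f(s)$ whenever $s\in\dom f$ and $\langle s,\sigma,s'\rangle\in\Delta$, and
\item $O'=\Delta(O,\sigma)\setminus M'$ if $O\ne\emptyset$, and $O'=\dom f'\setminus M'$ otherwise.
\end{itemize}
\end{enumerate}
Let $F$ be the set of tuples with $O=\emptyset$. Number the non-root nodes of each frame from $1$ in preorder. Let $C(i,j)$ be the set of tuples whose frame has a node numbered $i$ and in which $j$ does not fit that node. The acceptance condition is
\begin{equation}
\label{eq:acc}
\Inf(F)\ \wedge\ \bigwedge_{i=1}^{n\mu}\ \bigvee_{j\in I}\Fin(C(i,j)).
\end{equation}
\end{definition}

The states and transitions of $\calC$ do not depend on the sets $G(j)$ and $B(j)$. These enter only through~\eqref{eq:acc}.

\begin{example}[Failure of Union-Closure]
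Let $S=\{s_1,s_2\}$ and $\Sigma=\{1,2\}$, let letter $i$ always lead to $s_i$, and let $G(i)=\{s_i\}$ and $B(i)=\{s_{3-i}\}$. The rejected words are the eventually constant ones. Take the frame $T$ with a single leaf $v$, and let $c_i=\langle T,\{s_i\mapsto v^0\},\{s_i\},\emptyset\rangle$. In $c_i$, index $i$ fits both non-root nodes and the other index fits neither. A run of $\calC$ that stays in $c_1$ is accepting, and so is one that stays in $c_2$. The automaton can also alternate between $c_1$ and $c_2$, but such a run violates~\eqref{eq:acc}.
\end{example}

\begin{lemma}
\label{lem:sound}
If $\calC$ accepts $w$, then $\calA$ rejects $w$.
\end{lemma}

\begin{proof}
An accepting run of $\calC$ eventually consists of tuples $\langle T,f_l,M_l,O_l\rangle$ with a fixed frame $T$. Let $\varrho$ be a run of $\calA$ on $w$. Then $\varrho(l)\in\dom f_l$, and we call $f_l(\varrho(l))$ the rank of $\varrho$ at $l$. The run $\varrho$ is marked infinitely often. Otherwise it would enter $O$ after a sufficiently late visit to $F$ and never leave, so $F$ would not be visited again.

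Let $U$ be the set of nodes that own the rank of $\varrho$ at infinitely many marked positions. Choose $v\in U$ with $\Top(v)$ largest; it is not the root. Take a marked position with rank owned by $v$, so late that all subsequent marked positions have ranks owned by nodes of $U$. From this position on, the rank of $\varrho$ is at most $\Top(v)$.

Suppose that the rank later falls below $\Span(v)$. It cannot increase after an unmarked position. Consider a marked position with a rank below $\Span(v)$, owned by $u\in U$. The node $u$ is not $v$ or a descendant of $v$, because it owns a rank outside $\Span(v)$. It is not a proper ancestor of $v$, because $\Top(u)\le\Top(v)$. Hence all of $\Span(u)$ lies below $\Span(v)$, and so does the next rank. The rank therefore stays below $\Span(v)$ forever, contradicting $v\in U$.

So the rank of $\varrho$ eventually stays in $\Span(v)$. By~\eqref{eq:acc}, some index $j$ fits $v$ at all but finitely many positions. Then $\varrho$ visits $B(j)$ finitely often and, since $v\in U$, visits $G(j)$ infinitely often. Thus $\varrho$ is rejecting.
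\end{proof}

For the converse we decompose $\scrG_w$ in the manner of~\cite{KV05,CZ11b}. The following procedure builds a tree $T$, assigns ranks and marks to vertices, and attaches an index $\lambda(u)$ to each non-root node $u$. It is first called on the root, the set of all vertices, and $\Gamma=\emptyset$.

\begin{procedure}[Rank Assignment]
\label{proc:rank}
The input is a node $v$, a set $W$ of vertices, and a set $\Gamma\subseteq S$ such that $W$ has no $\Gamma$-vertex. Repeat for $c=0,1,\dots$:
\begin{enumerate}
\item Give rank $v^c$ to the vertices of $W$ that start no infinite path within $W$, and remove them from $W$. Stop if $W$ is now empty.
\item Choose $x\in W$ and $j\in I$ with $G(j)\not\subseteq\Gamma$ such that the set $K$ of vertices reachable from $x$ within $W$, including $x$, has no $B(j)$-vertex.
\item Create the next child $u$ of $v$, and put $K_u=K$ and $\lambda(u)=j$. Mark the $G(j)$-vertices of $K$ and give them rank $u^0$. Call the procedure on $u$, the other vertices of $K$, and $\Gamma\cup G(j)$.
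\item Remove $K$ from $W$.
\end{enumerate}
\end{procedure}

\begin{lemma}
\label{lem:complete}
If $\calA$ rejects $w$, then $\calC$ accepts $w$.
\end{lemma}

\begin{proof}
We first check that Step~2 is always possible. After Step~1, every vertex of $W$ has a successor in $W$. If no choice existed, every vertex of $W$ could reach a $B(j)$-vertex within $W$ for every $j$ with $G(j)\not\subseteq\Gamma$. Some infinite path in $W$ would then visit all these sets $B(j)$ infinitely often. It would avoid $G(j)$ for all other $j$, so $\calA$ would accept $w$.

Every set $K_u$ contains an infinite path, and nodes of which neither is an ancestor of the other have disjoint sets. So each node has at most $n$ children, and there are at most $n$ leaves. Along a branch the indices are distinct and $\Gamma$ grows strictly, so the depth is at most $\mu$. The procedure therefore terminates and gives every vertex $x$ a rank $f(x)$. Define $\hat f(x)$ from the marks as before. The vertices with rank in $\Span(u)$ are exactly those of $K_u$.

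We prove two claims about the input set $W$ of each call, by induction from the leaves upwards:
\begin{enumerate}[label=(\roman*)]
\item every edge from $x$ to $x'$ within $W$ satisfies $f(x')\le\hat f(x)$;
\item every infinite path within $W$ has infinitely many marked vertices.
\end{enumerate}
The call at $v$ removes layers $L_0,K_{v_1},L_1,\dots,K_{v_c},L_c$ in this order, where $L_i$ comes from Step~1. Earlier layers have smaller ranks. Each layer is closed under successors in what remains of $W$ when it is removed, so no edge leads to a later layer. This proves (i) for edges between layers and within a layer $L_i$. Consider an edge within $K_u$. If $x$ was marked when $u$ was created, then $\hat f(x)=\Top(u)\ge f(x')$. If $x'$ was marked then, it has the least rank of $\Span(u)$. Otherwise the induction hypothesis applies. For (ii), an infinite path eventually stays in one layer, which must be some $K_u$. Either it meets infinitely many $G(\lambda(u))$-vertices there, or it eventually stays in the input set of the call at $u$.

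Next we turn $T$ into a frame. If a leaf $u$ has depth less than $\mu$, insert a chain of new nodes between $u$ and its parent to bring it to depth $\mu$, and give them the index $\lambda(u)$. This only adds unused ranks, and preserves the order, owners and tops of the old ones. On every level, $\lambda(u)$ now meets both requirements for fitting $u$, for every non-root node $u$.

For each leaf $u$, the set $K_u$ contains an infinite path. So from some level $l_0\ge1$ on, every level uses the rank of every leaf and defines a level ranking. Let $\calC$ follow subsets before level $l_0$, and these level rankings from then on. By (i) this is a run. If $O$ were eventually never empty, K\"onig's lemma would give an infinite unmarked path, contrary to (ii). So $\Inf(F)$ holds. The indices $\lambda(u)$ satisfy the clauses of~\eqref{eq:acc} that belong to nodes of $T$, and the remaining clauses hold trivially.
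\end{proof}

\begin{theorem}
\label{thm:upper}
Every Streett automaton with $n$ states and $k$ pairs has a complement with at most $2(12n\mu)^n$ states, whose acceptance condition is a generalized Streett condition with $n\mu+1$ clauses of width at most $k$. On the same states, this condition is equivalent to a Rabin condition with $k^{n\mu}$ pairs.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\calC$ complements $\calA$. Distributing the conjunction in~\eqref{eq:acc} gives one Rabin pair $[F,\bigcup_i C(i,\lambda(i))]$ for each function $\lambda:[1..n\mu]\to I$.

A frame with $m$ leaves is determined by the depths of the lowest common ancestors of consecutive leaves, so there are at most $\mu^m$ such frames. To specify $f$, choose one state for each leaf rank, in at most $n^m$ ways. Each of the other $n-m$ states is unranked or has a rank, which gives it at most $2m\mu+2\le4n\mu$ options. There are at most $3^n$ choices of $M$ and $O$. The number of states is therefore at most
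\[
2^n+3^n\sum_{m=0}^{n}(n\mu)^m(4n\mu)^{n-m}\ \le\ 2^n+\tfrac43(12n\mu)^n\ \le\ 2(12n\mu)^n. \qedhere
\]
\end{proof}

The accepting run in Lemma~\ref{lem:complete} depends on the whole word. This can be avoided at the cost of a constant factor in the exponent, as we prove in the appendix.

\begin{theorem}
\label{thm:hd}
Every Streett automaton with $n\ge2$ states and $k$ pairs has a history-deterministic generalized Streett complement with $2^{O(n\lg n)}$ states and $n(\mu+1)$ clauses of width $k$.
\end{theorem}

\section{Lower Bounds}
\label{sec:lower}

Both lower bounds use a variant of the full Streett automata of~\cite{CZ11a}. As usual for full automata~\cite{SS78,Yan08}, a letter is a binary relation on states. We first treat nondeterministic complements, then deterministic automata, and choose the parameters at the end.

\begin{definition}[Buffered Streett Automata]
\label{def:S}
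For $m,d,\kappa\ge1$ and $J=[1..\kappa]$, the automaton $\calS=\calS(m,d,\kappa)$ is defined as follows.
\begin{enumerate}[label=\ref{def:S}.\arabic*]
\item Its state set $S$ is the disjoint union of the initial states $Q=\{q_1,\dots,q_m\}$, a set $Z$ of $d$ \emph{buffers}, and $P=\{g_i,b_i\mid i\in J\}$.
\item Let $\mathit{Id}(X)$ be the identity relation on $X$. The letters are $\clr=\mathit{Id}(Q)$ and the relations $\mathit{Id}(Q\cup Z)\cup\{\langle s,s'\rangle\}$ for $s,s'\in S$. There is a transition $\langle s,\sigma,s'\rangle$ exactly when $\langle s,s'\rangle\in\sigma$.
\item Its pairs are $\langle\{g_i\},\{b_i\}\rangle$ for $i\in J$, together with $\langle S,\{g_1,\dots,g_\kappa\}\rangle$.
\end{enumerate}
\end{definition}

Thus $\calS$ has $m+d+2\kappa$ states, $\kappa+1$ pairs and at most $|S|^2+1$ letters. A run is accepting if and only if some $g_i$ recurs, and $b_i$ recurs whenever $g_i$ does.

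Let $s,s'\in Q\cup Z$ be distinct and let $X=\{p_1,\dots,p_r\}\subseteq P$. With $p_0=s$ and $p_{r+1}=s'$, let $e(s,X,s')$ be the word whose letters are $\mathit{Id}(Q\cup Z)\cup\{\langle p_i,p_{i+1}\rangle\}$ for $i=0,\dots,r$. A path that reads this word either stays at one state of $Q\cup Z$, or takes the \emph{detour} from $s$ to $s'$ through exactly the states of $X$. The letter $\clr$ ends all paths that are still in a buffer. Every letter allows a path to stay at any state of $Q$.

\begin{lemma}
\label{lem:nondet}
A Muller automaton that complements $\calS$ has at least $(m\kappa)^d$ states.
\end{lemma}

\begin{proof}
Order $[1..m]\times J$ by putting $\langle a',i'\rangle\prec\langle a,i\rangle$ if $a'<a$, or if $a'=a$ and $i'>i$. Let $L=(m\kappa)^d$, and list the functions $Z\to[1..m]\times J$ in decreasing lexicographic order as $\phi_1,\dots,\phi_L$. Then for $\alpha<\beta$ there is a buffer $z$ with $\phi_\beta(z)\prec\phi_\alpha(z)$. Writing $\phi_\alpha(z)=\langle a_z,i_z\rangle$, define
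\begin{gather*}
x_\alpha=\prod_{z\in Z}e(q_{a_z},\{g_{i_z}\},z),\qquad
y_\alpha=\Bigl(\prod_{z\in Z}e(z,\{b_j\mid j>i_z\},q_{a_z})\Bigr)\,\clr,\\
\down=\prod_{a'<a}e(q_a,P,q_{a'}).
\end{gather*}
Let $w$ be the infinite repetition of the \emph{round} $\down\;x_1y_1\cdots x_Ly_L$.

We claim that $\calS$ rejects $w$. A path that starts at $q_a$ and reads $x_\alpha y_\alpha$ ends at $q_a$. It either stays there throughout, or visits in $P$ exactly $g_i,b_{i+1},\dots,b_\kappa$ for some $i$. Each detour in $\down$ lowers the subscript $a$, so a run takes only finitely many of those. If no $g_i$ recurs, the run is rejecting. Otherwise take the least $i$ for which $g_i$ recurs. Then $b_i$ does not recur, and the run is again rejecting.

Now suppose that a complement has fewer than $L$ states, and take an accepting run on $w$. In each round there are $\alpha<\beta$ such that the run is in the same state after $x_\alpha$ as after $x_\beta$. Traverse the loop between these two positions twice. The round becomes
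\[
\down\;x_1y_1\cdots x_{\beta-1}y_{\beta-1}\;\;x_\beta y_\alpha\;\;x_{\alpha+1}y_{\alpha+1}\cdots x_Ly_L ,
\]
and the set of transitions used in it is unchanged. Doing this in every round gives an accepting run of the complement on a word $w'$.

Some pair $\alpha<\beta$ is chosen in infinitely many rounds. Take $z$ with $\phi_\beta(z)=\langle a',i'\rangle\prec\langle a,i\rangle=\phi_\alpha(z)$. On $x_\beta y_\alpha$, the automaton $\calS$ has a path from $q_{a'}$ through $z$ to $q_a$ that visits in $P$ exactly $g_{i'},b_{i+1},\dots,b_\kappa$. If $a'=a$, then $i'>i$ and the path visits $b_{i'}$. Taking it in each of those rounds, and staying at $q_a$ otherwise, gives an accepting run. If $a'<a$, we alternate this path with the detour from $q_a$ to $q_{a'}$ in $\down$, so that all of $P$ recurs. In both cases $\calS$ also accepts $w'$, a contradiction.
\end{proof}

For the next three lemmas assume $\kappa\ge2$ and $m\le\kappa d$. Split $Q$ into at most $\kappa$ \emph{groups} of size at most $d$. Give each $q\in Q$ a buffer $z(q)$, so that different states of one group have different buffers. Following~\cite{CZ11a}, an \emph{$H$-ranking} $h$ assigns a permutation $h(q)$ of $J$ to each $q\in Q$. For $j\in[1..\kappa-1]$, the \emph{prefix set} $X_j(h,q)$ consists of the first $j$ entries of $h(q)$.

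\begin{definition}[Loads and Blocks]
\label{def:block}
For $j\in[1..\kappa-1]$, a \emph{$j$-load} is a set $E$ of pairs $\langle q,X\rangle$ in which all the states $q$ lie in one group and each $X$ is a $j$-element subset of $J$. Put
\[
x_E=\prod_{\langle q,X\rangle\in E}e(q,\{g_i\mid i\notin X\},z(q)),\qquad
y_{q,X}=e(z(q),\{b_i\mid i\notin X\},q)\;\clr .
\]
The \emph{$h$-blocks} are the following words, for all $j\in[1..\kappa-1]$:
\begin{enumerate}[label=\ref{def:block}.\arabic*]
\item $x_E\,\clr$, where $E$ is a $j$-load;
\item $x_E\,y_{q,X}$, where $X=X_j(h,q)$, $\langle q,X\rangle\notin E$, and $E\cup\{\langle q,X\rangle\}$ is a $j$-load.
\end{enumerate}
\end{definition}

The word $y_{q,X}$ tests whether $\langle q,X\rangle$ was loaded. If $\langle q,X\rangle\in E$, then $x_Ey_{q,X}$ has a path from $q$ to $q$ that visits in $P$ exactly the states $g_i$ and $b_i$ with $i\notin X$. Since $X\ne J$, the automaton $\calS$ accepts every word in which this factor occurs infinitely often. In an $h$-block, only prefix sets of $h$ are tested, and the test always fails.

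\begin{lemma}
\label{lem:blocks}
For every $H$-ranking $h$, the automaton $\calS$ rejects every infinite concatenation of $h$-blocks.
\end{lemma}

\begin{proof}
Since buffers are distinct within a group, a run is at the same state $q\in Q$ at all block boundaries. It can leave $q$ only in a block $x_Ey_{q,X}$ with $X=X_j(h,q)$. It then visits in $P$ exactly the $g_i$ with $i\notin X'$ and the $b_i$ with $i\notin X$, for some $\langle q,X'\rangle\in E$. As $X'\ne X$ and $|X'|=|X|$, it visits some $g_i$ with $i\in X$.

If no $g_i$ recurs, the run is rejecting. Otherwise let $i^*$ be the first entry of $h(q)$ such that $g_{i^*}$ recurs. In every sufficiently late block in which the run leaves $q$, the prefix set $X$ contains an index $i$ for which $g_i$ recurs. Then $X$ also contains $i^*$, and the run avoids $b_{i^*}$ in that block. Hence $b_{i^*}$ does not recur.
\end{proof}

\begin{lemma}
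\label{lem:sharing}
Let $\calD$ be a deterministic Muller automaton for $\scrL(\calS)$ with $N$ states. One can assign a state $s_h$ of $\calD$ to each $H$-ranking $h$ so that, for every state $s$, every $j\in[1..\kappa-1]$ and every group $Q'$, the set
\[
E^*=\{\langle q,X_j(h,q)\rangle\mid q\in Q',\ s_h=s\}
\]
has at most $\lg N$ elements.
\end{lemma}

\begin{proof}
Write $\delta(s,u)$ for the state that $\calD$ reaches from $s$ on the word $u$. For each $h$, form the graph on the states of $\calD$ with an edge from $s$ to $\delta(s,u)$ for every $h$-block $u$. Choose a strongly connected component $K_h$ that is reachable from the initial state and that no edge leaves. Choose $s_h\in K_h$, and a concatenation $u_h$ of $h$-blocks that leads from the initial state to $s_h$.

Let $\Theta_h$ be the set of all transitions that $\calD$ uses when it reads an $h$-block from a state of $K_h$. By the choice of $K_h$, some nonempty concatenation $c_h$ of $h$-blocks leads from $s_h$ to $s_h$ and uses exactly the transitions in $\Theta_h$. By Lemma~\ref{lem:blocks}, $\calD$ rejects $u_hc_h^\omega$. So every run whose set of recurring transitions is $\Theta_h$ is rejecting.

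We show that the map $E\mapsto\delta(s,x_E)$ is injective on the subsets of $E^*$, which gives $2^{|E^*|}\le N$. Suppose that $\delta(s,x_E)=\delta(s,x_{E'})$ and $\langle q,X\rangle\in E\setminus E'$. Take $h$ with $s_h=s$ and $X=X_j(h,q)$. Both $x_E\,\clr$ and $x_{E'}y_{q,X}$ are $h$-blocks. On the word $x_Ey_{q,X}$, starting from $s$, the automaton $\calD$ first follows an initial part of its path on the former block, and then a final part of its path on the latter. It therefore uses only transitions in $\Theta_h$ and ends in $K_h$. Some concatenation $v$ of $h$-blocks leads back to $s$. On
\[
u_h\,(c_h\;x_Ey_{q,X}\;v)^\omega
\]
the set of recurring transitions is exactly $\Theta_h$, so $\calD$ rejects this word. But $\calS$ accepts it, because $\langle q,X\rangle\in E$.
\end{proof}

\begin{lemma}
\label{lem:det}
Let $\ell=\lceil\lg\kappa\rceil$. A deterministic Muller automaton for $\scrL(\calS)$ has at least $(\kappa/(22\ell))^{m\kappa}$ states.
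\end{lemma}

\begin{proof}
Let $N$ be the number of states. We may assume $N\le\kappa^{m\kappa}$. Take the assignment of Lemma~\ref{lem:sharing}, fix a state $s$, and let $H_s=\{h\mid s_h=s\}$. Let $a_{q,j}$ be the number of different sets $X_j(h,q)$ with $h\in H_s$. Summing over the groups gives
\[
\sum_{q\in Q}a_{q,j}\ \le\ \kappa\lg N\ \le\ m\kappa^3 .
\]
By the inequality of arithmetic and geometric means, $\prod_q a_{q,j}\le\kappa^{3m}$ for every $j$.

To specify $h\in H_s$, first give the sets $X_j(h,q)$ for all $q$ and all $j\in[1..\kappa-1]$ divisible by $\ell$. There are at most $\kappa/\ell$ such $j$, and hence at most $\kappa^{3m\kappa/\ell}\le8^{m\kappa}$ choices. These sets cut each permutation into segments of length at most $\ell$ whose contents are known. Each of the $m\kappa$ entries of $h$ then has at most $\ell$ possible values. Hence $|H_s|\le(8\ell)^{m\kappa}$.

There are $(\kappa!)^m\ge(\kappa/\mathrm{e})^{m\kappa}$ $H$-rankings in all. So $N\ge(\kappa/(8\mathrm{e}\ell))^{m\kappa}$, and $8\mathrm{e}<22$.
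\end{proof}

It remains to choose the parameters for a given state size $n$ and index size $k$. When $\kappa+1<k$, we add vacuous pairs.

\begin{theorem}
\label{thm:lower}
For all $n\ge16$ and $k\ge2$ there is a Streett automaton with $n$ states, $k$ pairs and at most $n^2+1$ letters such that every Muller complement has at least
\[
\Bigl(\frac{n\mu}{256\lg^2 n}\Bigr)^{n}
\]
states. Hence complementation into generalized Streett, Rabin or Muller automata takes $(n\mu)^{(1+o(1))n}$ states in the worst case, as $n\to\infty$, uniformly in $k\ge2$.
\end{theorem}

\begin{proof}
Take $m=\lfloor n/\lg n\rfloor$, $\kappa=\min(k-1,m)$ and $d=n-m-2\kappa$. Then $n-d\le3n/\lg n$, so $d\ge1$. Since $m\kappa\le n^2$, we have $(m\kappa)^{n-d}\le64^n$. Also $m\ge n/(2\lg n)$ and $\kappa\ge\mu/(2\lg n)$. Lemma~\ref{lem:nondet} gives at least $(m\kappa)^d\ge(m\kappa/64)^n$ states, which proves the first claim. The second follows together with Theorem~\ref{thm:upper}.
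\end{proof}

\begin{theorem}
\label{thm:det}
For $k\ge2$, determinizing Streett automata with $n$ states, $k$ pairs and at most $n^2+1$ letters into Muller automata requires $2^{\Omega(n\lg n+n\mu\lg\mu)}$ states in the worst case. If $k\to\infty$ and $k=o(n)$, it requires $k^{(1-o(1))nk}$ states. The same bounds hold for deterministic Muller complements.
\end{theorem}

\begin{proof}
Negating the condition of a deterministic Muller automaton complements it. So the two problems are the same, and Theorem~\ref{thm:lower} gives the bound $2^{\Omega(n\lg n)}$. This suffices when $\mu$ is below any fixed constant.

For larger $\mu$, take
\[
\kappa=\min(k-1,\lfloor n/4\rfloor),\qquad d=\Bigl\lceil\frac{n-2\kappa}{\kappa+1}\Bigr\rceil,\qquad m=n-2\kappa-d .
\]
Then $\kappa=\Theta(\mu)$, $m\le\kappa d$, and $m\ge\frac{\kappa}{\kappa+1}(n-2\kappa)-1\ge n/3-1$. Lemma~\ref{lem:det} gives $2^{\Omega(n\mu\lg\mu)}$, and the larger of the two bounds is $2^{\Omega(n\lg n+n\mu\lg\mu)}$. If $k\to\infty$ and $k=o(n)$, then eventually $\kappa=k-1$ and $m=(1-o(1))n$, so Lemma~\ref{lem:det} gives $k^{(1-o(1))nk}$.
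\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The index rankings that make Streett automata expensive can be left to the acceptance condition of a nondeterministic complement. A union-closed complement must pay for them in states~\cite{CZ11a}, and by Theorem~\ref{thm:det} so must a deterministic automaton.

The number of clauses in Theorems~\ref{thm:upper} and~\ref{thm:hd} cannot in general be reduced by more than a constant factor. By~\cite[Lemma~3]{CZ11a}, for every $k$ there is a Streett automaton with $n=3k+1$ states and $k$ pairs whose union-closed complements have at least $(k!)^{k+1}$ states. Take a generalized Streett complement with $N$ states and $c$ clauses of width at most $r\ge1$. Choosing one $\Fin$ atom from each clause that has any gives at most $r^c$ Streett automata. Their disjoint union is a Streett complement, so $Nr^c\ge(k!)^{k+1}$. If $N=2^{O(n\lg n)}$ and $r=n^{O(1)}$, this forces $c=\Omega(n^2)$.

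Theorem~\ref{thm:upper} also has a consequence that mentions no output automaton. A nonempty Rabin automaton has an accepting lasso without repeated states. So a Streett automaton that rejects some word also rejects a word $uv^\omega$ with $|uv|\le2(12n\mu)^n$. We do not claim a faster containment test, since emptiness for Emerson--Lei conditions is NP-complete in general~\cite{EL87}.

Two gaps remain. The bases in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $O(\lg^2n)$, and we have not determined the constant in the exponent for history-deterministic complements.

\appendix
\section{Proofs}

This appendix proves Theorem~\ref{thm:hd}. We describe a deterministic construction on trees labelled by indices, and then erase the labels. The strategy that resolves the nondeterminism remembers the labels, while the automaton does not. The trees are a variant of Safra's trees for Streett automata~\cite{Saf92}, arranged like the generalised and nested history trees of Schewe and Varghese~\cite{SV12,SV14}. Naming nodes by spines is an idea of~\cite{CZ12}. What is new is that a small acceptance condition keeps the construction sound after the labels are erased.

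Fix $\calA$ as in Section~\ref{sec:upper}. Add a dummy index $0\notin I$ with $G(0)=B(0)=S$. For $\Gamma\subseteq S$, let $I(\Gamma)=\{j\in I\mid G(j)\not\subseteq\Gamma\}$ if this set is nonempty, and let $I(\Gamma)=\{0\}$ otherwise.

\begin{definition}[Nest]
\label{def:nest}
A \emph{nest} is a finite tree, possibly empty, with a label $\lambda(v)$ at each node and a partial map $f$ that \emph{places} states of $S$ at nodes. Each non-root node is an \emph{inner} or an \emph{outer} child, and the children of each kind are ordered by age.

Let $\Sub(v)$ be the set of states placed in the subtree of $v$. Let $\Own(v)$ be the set of those placed at $v$ or in the subtree of an inner child of $v$. A node $u$ \emph{guards} $v$ if $v$ lies in the subtree of an inner child of $u$. Let $\Gamma(v)$ be the union of the sets $G(\lambda(u))$ over all guards $u$ of $v$. We require, for every node $v$:
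\begin{enumerate}[label=\ref{def:nest}.\arabic*,ref=\ref{def:nest}.\arabic*]
\item\label{en:own} $\Own(v)\ne\emptyset$;
\item\label{en:context} $\lambda(v)\in I(\Gamma(v))$ and $\Sub(v)\cap\Gamma(v)=\emptyset$;
\item\label{en:placed} every state placed at $v$ belongs to $G(\lambda(v))$.
\end{enumerate}
\end{definition}

The nodes in the subtree of $v$ are ordered as follows. First come the subtrees of the outer children, oldest first, then those of the inner children, oldest first, and finally $v$ itself.

A newly created node $v$ always gets the label $\min I(\Gamma(v))$. To \emph{plant} a nonempty set $X$ at a childless node $v$, place $X\cap G(\lambda(v))$ at $v$. If states remain, create an inner child and plant them there. Planting terminates, because a nonzero label enlarges $\Gamma$ and the label $0$ leaves no state over. The initial nest is obtained by planting $S_0$ at a new root, and is empty if $S_0=\emptyset$.

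\begin{procedure}[Update]
On a letter $\sigma$, the old placement $f$ is replaced as follows.
\begin{enumerate}
\item For each $s'\in\Delta(\dom f,\sigma)$, choose as its \emph{source} a $\sigma$-predecessor $s\in\dom f$ with $f(s)$ earliest, breaking ties in a fixed way. Among $f(s)$ and its guards, the \emph{handler} of $s'$ is the node $u$ nearest the root with $s'\in B(\lambda(u))\cup G(\lambda(u))$. If there is no such node, the handler is $u=f(s)$.
\item If $s'\in B(\lambda(u))$, send $s'$ to a new outer child of its handler $u$. Otherwise, if $s'\in G(\lambda(u))$, place it at $u$. Otherwise send it to a new inner child of $u$. Each old node gets at most one new child of each kind, which is the youngest of that kind. The states sent to a new child are planted there.
\item Delete all nodes $v$ with $\Sub(v)=\emptyset$.
\item Each node $v$ with $\Own(v)=\emptyset$ that has no proper ancestor with this property \emph{flashes}. Its descendants are deleted, its label moves to the cyclically next element of $I(\Gamma(v))$, and the former set $\Sub(v)$ is planted at $v$.
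\end{enumerate}
\end{procedure}

A node \emph{survives} an update if it exists both before and after it. Primes refer to the situation after the update.

\begin{lemma}
\label{lem:update}
An update turns a nest into a nest. If $v$ survives, then $\Gamma(v)$ is unchanged, and every $s'\in\Sub'(v)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The source of $s'$ lies in $\Sub(v)$.
\item Just before Step~4, $s'$ is in the set $\Own$ of $v$ if and only if its source was in $\Own(v)$ and $s'\notin B(\lambda(v))$.
\item Suppose that $v$ does not flash, and that $s'$ has some $\sigma$-predecessor in $\Sub(c)$ for a child $c$ of $v$. Then either $s'\in\Sub'(c')$ for a surviving child $c'$ of $v$ that is not later than $c$, or $c$ is inner and $s'$ is placed at $v$ or in the subtree of the new outer child of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step~4 and planting ensure Property~\ref{en:own}, and Property~\ref{en:placed} holds by construction. No proper ancestor of a surviving node flashes, so its set $\Gamma$ is unchanged. By the choice of its handler $u$, the state $s'$ avoids $\Gamma(u)$. It enters a new inner child of a node only if it avoids the $G$-set of that node's label. Together with the choice of labels, this gives Property~\ref{en:context}.

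Steps~3 and~4 preserve $\Sub$ for every surviving node, and $\Own$ for every surviving node that does not flash. So $s'\in\Sub'(v)$ means that the handler of $s'$ lies in the subtree of $v$. The source is placed in the subtree of the handler, which proves (a).

If the source lies in the subtree of an outer child of $v$, then $v$ does not guard its node. The handler then lies in the same subtree, and so does $s'$. If the source lies in $\Own(v)$, then $v$ is among the nodes examined in Step~1, and the handler is $v$ or lies in the subtree of an inner child of $v$. In this case $s'$ goes to an outer child of $v$ exactly when $s'\in B(\lambda(v))$. This proves (b).

For (c), the source is placed no later than the given predecessor. By (a) it lies in $\Sub(c')$ for a child $c'$ of $v$ not later than $c$. If the handler lies in the subtree of $c'$, then $c'$ survives and $s'\in\Sub'(c')$. Otherwise the handler is $v$, acting as a guard. Then $c'$ is inner, hence so is $c$, and $s'\in B(\lambda(v))\cup G(\lambda(v))$. This gives the second alternative.
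\end{proof}

\paragraph{Names.}
A \emph{spine} is a maximal downward path on which each node after the first is the oldest inner child of its parent. Its first node is its \emph{head}. The last node of a spine has no inner child, so by Property~\ref{en:own} some state is placed there. Hence there are at most $n$ spines. Each node of a spine guards the later ones. By Properties~\ref{en:own} and~\ref{en:context}, the nodes before the last have distinct nonzero labels, each of which enlarges $\Gamma$. So a spine has at most $\mu+1$ nodes.

Give the heads distinct \emph{tags} from $[1..n]$. After an update, a surviving head that is still a head keeps its tag, and the other heads receive the unused tags in a fixed way. The \emph{name} of a node is the tag of its spine together with its distance from the head. A node is \emph{steady} after an update if it has survived and kept its name. The steady nodes of a spine form an initial segment of it.

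An oldest inner child remains one as long as it survives. So a surviving node changes its name only when the head of its spine ceases to be a head, and then its distance from the head increases. Hence a node changes its name at most $\mu$ times.

\paragraph{The Automaton.}
A state of $\calH$ is a nest \emph{with its labels erased}, together with the names and a record of which nodes are steady and which have just flashed. Nodes are represented by their names. The initial state comes from the initial nest, with no steady or flashed node. There is a $\sigma$-transition from one state to another if, for \emph{some} labelling that makes the first state a nest, the update on $\sigma$ followed by erasure gives the second.

For a name $a\in[1..n]\times[0..\mu]$, let $F_a$ be the set of states in which no steady node has name $a$. For $j\in I$, let $D(a,j)$ be the set of states that have a node $v$ named $a$ such that $v$ has just flashed, or $\Own(v)$ meets $B(j)$, or some state placed at $v$ is outside $G(j)$. The acceptance condition is
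\[
\bigwedge_{a}\Bigl(\Inf(F_a)\vee\bigvee_{j\in I}\Fin(D(a,j))\Bigr).
\]

Given a run of $\calH$, fix a witnessing update for each transition. Consecutive witnesses may disagree on labels, but they still tell us which nodes survive each step. Call a node \emph{permanent} if it survives all updates after its creation. The atom $\Inf(F_a)$ fails exactly when $a$ is the final name of a permanent node. So the run is accepting if and only if
\begin{quote}
$(*)$\quad for every permanent node $v$ there is a $j\in I$ such that, from some time on, $v$ does not flash, $\Own(v)\cap B(j)=\emptyset$, and all states placed at $v$ are in $G(j)$.
\end{quote}

\begin{lemma}
\label{lem:hd-sound}
If $\calH$ accepts $w$, then $\calA$ rejects $w$.
\end{lemma}

\begin{proof}
Fix an accepting run of $\calH$ with witnesses, and a run $\varrho$ of $\calA$ on $w$. The state $\varrho(l)$ is placed in the $l$-th tree for every $l$, so the root is permanent. The trees have bounded depth. Let $v$ be a deepest permanent node such that $\varrho$ eventually stays in $\Sub(v)$, and take $j$ from $(*)$. Consider only times so late that $\varrho$ stays in $\Sub(v)$ and the conclusions of $(*)$ hold.

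By the choice of $v$, the run $\varrho$ does not eventually stay in the subtree of one child of $v$. Nor can it move to an older child of the same kind infinitely often without making any other move, since new children are always the youngest. Lemma~\ref{lem:update}(c) mentions no labels, so it applies at every step. If $\varrho$ were ever in the subtree of an outer child, it could afterwards only stay there or move to older outer children, which is impossible. So $\varrho$ stays in $\Own(v)$ and avoids $B(j)$. If it were placed at $v$ only finitely often, the same argument would apply to the inner children. Hence it is placed at $v$, and so visits $G(j)$, infinitely often. Thus $\varrho$ is rejecting.
\end{proof}

The \emph{canonical run} of $\calH$ on $w$ is obtained by updating the labelled initial nest letter by letter, and erasing the labels from the resulting sequence.

\begin{lemma}
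\label{lem:hd-complete}
If $\calA$ rejects $w$, then the canonical run on $w$ is accepting.
\end{lemma}

\begin{proof}
Let $v$ be permanent. The sets $\Sub(v)$ are nonempty, and by Lemma~\ref{lem:update}(a) each state in one of them has its source in the preceding one. By K\"onig's lemma, $\scrG_w$ has an infinite path $\varrho$ that stays in $\Sub(v)$ and on which each state is the source of the next. By Property~\ref{en:context}, $\varrho$ avoids $\Gamma(v)$.

Suppose that $v$ flashes infinitely often. Just after a flash, $\Own(v)=\Sub(v)$, and just before Step~4 of the next flash, $\Own(v)$ is empty. By Lemma~\ref{lem:update}(b), $\varrho$ visits $B(\lambda(v))$ in between. The label cycles through $I(\Gamma(v))$, so $\varrho$ visits $B(j)$ infinitely often for every $j\in I$ with $G(j)\not\subseteq\Gamma(v)$. It avoids $G(j)$ for all other $j\in I$. Then $\calA$ accepts $w$, a contradiction.

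So $v$ eventually stops flashing and keeps a label $j$. From then on, Lemma~\ref{lem:update}(b) gives $\Own(v)\cap B(j)=\emptyset$. Since $\Own(v)\ne\emptyset$, we have $j\ne0$. With Property~\ref{en:placed} this proves $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hd}]
By Lemmas~\ref{lem:hd-sound} and~\ref{lem:hd-complete}, $\calH$ complements $\calA$. It is history-deterministic, because each state of the canonical run depends only on the letters read so far. Its condition has $n(\mu+1)$ clauses of width $k$.

To describe a state of $\calH$, give for each tag in use the length of its spine, the name of the parent of its head (if any), the kind of the head and its position among its siblings. Give also the number of steady nodes on the spine and the position of its flashed node, of which there is at most one. Finally give, for each state of $\calA$, the name of the node at which it is placed, if any. These are $O(n)$ items with $O(n^2)$ possible values each, so $\calH$ has $2^{O(n\lg n)}$ states.
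\end{proof}

\end{document}
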